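\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\cM}{{\cal M}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cF}{{\cal F}}
\newcommand{\Real}{{\mathbb R}}
\newcommand{\Complex}{{\mathbb C}}
\newcommand{\rE}{{\mathbb E}}

\begin{document}

\title{A Short Proof of the Manifold Coding Theorem using a Ball of Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
This paper gives a short proof of the manifold coding theorem of Yu and Zhang,
which bounds the size and the error of a local coordinate coding in terms of
the intrinsic dimension $m$ of the data. The codes with $m+1$ entries and norm
at most one form an $m$-dimensional ball. We identify this ball with a tangent
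disc of the manifold, and read off both the anchor points and the coding from
the identification. The resulting locality constant is smaller than the
original one, and the bound on the squared coding norm drops from
$1+(1+\sqrt m)^2$ to $1$. As in the original proof, the anchors lie in tangent
planes. The original statement places them on the manifold itself. We show that
this clause is false with the printed constants, and restore it with larger
ones.
\end{abstract}

\section{Introduction}

Suppose that we wish to learn a smooth function $f$ from data that lie on an
$m$-dimensional manifold $\cM\subset\Real^d$, where $m$ is much smaller than
$d$. Local coordinate coding \cite{YZ09,YZG09} writes each point $x$,
approximately, as an affine combination of a few nearby anchor points, and fits
a linear model to the coefficients. For this to succeed, the anchors must be
few, the combinations accurate and local, and the coefficients small. The main
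theorem of Yu and Zhang \cite[Theorem~2.1]{YZ09} meets these demands together,
with bounds in which $d$ does not appear.

This paper proves their theorem by reversing the order of the construction. The
original proof places the anchors first, then solves for the coefficients and
estimates them. We start from the set of coefficient vectors that we would like
to use, namely those with sum one and Euclidean norm at most one. This set is a
ball, so it can be laid directly onto a tangent disc of $\cM$. The coefficients
are then small by definition, and we never need a formula for them. The whole
argument is in Section~\ref{sec:main-proof}. It uses no other result of this
paper or of \cite{YZ09}.

\section{Local Coordinate Coding}

We work in the setting of \cite{YZ09}. The space $\Real^d$ carries the norm
$\|x\|=(x^\top Ax)^{1/2}$, where $A$ is positive definite. Distances and
orthogonal projections in $\Real^d$ refer to this norm.

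\begin{definition}[Coordinate Coding]\label{def:coding}
A coding $(\gamma,C)$ consists of a finite set $C\subset\Real^d$ of anchors
and, for each $x\in\Real^d$, real coefficients $[\gamma_v(x)]_{v\in C}$ with
sum one. We write
\[
\gamma(x)=\sum_{v\in C}\gamma_v(x)v,\qquad
\|x\|_\gamma^2=\sum_{v\in C}\gamma_v(x)^2 .
\]
\end{definition}

A coding is judged by how well $\gamma(x)$ reconstructs $x$, and by how close
the anchors in use are to $\gamma(x)$.

\begin{definition}[Localization Measure]
For $\alpha,\beta,p>0$ and a random data point $x$, let
\[
Q_{\alpha,\beta,p}(\gamma,C)=\rE_x\Big[\alpha\|x-\gamma(x)\|
+\beta\sum_{v\in C}|\gamma_v(x)|\,\|v-\gamma(x)\|^{1+p}\Big].
\]
We call the sum over $v$ the locality term.
\end{definition}

\begin{definition}[Manifold]\label{def:manifold}
Let $p>0$. A set $\cM\subset\Real^d$ is a $p$-smooth manifold of intrinsic
dimension $m$, with constant $c_p(\cM)$, if through each $u\in\cM$ there passes
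an $m$-dimensional affine plane $P_u$ such that
\[
\mathrm{dist}(x,P_u)\le c_p(\cM)\,\|x-u\|^{1+p}\qquad\text{for all }x\in\cM .
\]
\end{definition}

In \cite{YZ09} the plane is given by $m$ spanning vectors. If these are
dependent, we enlarge the plane to dimension $m$. If $m>d$, we first replace
$m$ by $d$, which only improves the bounds below.

\begin{definition}[Covering Number]
An $\epsilon$-cover of $\cM$ is a subset of $\cM$ that has a point within
distance $\epsilon$ of each $x\in\cM$. The least size of such a cover is
$\cN(\epsilon,\cM)$.
\end{definition}

We can now state the main result.

\begin{theorem}[Manifold Coding]\label{thm:coding}
Let $\cM$ be a compact $p$-smooth manifold of intrinsic dimension $m$, and let
$\epsilon>0$. There is a coding with $|C|\le(1+m)\cN(\epsilon,\cM)$ such that
every $x\in\cM$ satisfies
\[
\|x\|_\gamma\le1,\qquad
\|x-\gamma(x)\|\le c_p(\cM)\epsilon^{1+p},\qquad
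\sum_{v\in C}|\gamma_v(x)|\,\|v-\gamma(x)\|^{1+p}\le2^{1+p}\sqrt m\,\epsilon^{1+p}.
\]
Hence, for all $\alpha,\beta>0$ and every distribution of data on $\cM$,
\[
Q_{\alpha,\beta,p}(\gamma,C)\le
\big[\alpha c_p(\cM)+2^{1+p}\sqrt m\,\beta\big]\epsilon^{1+p}.
\]
\end{theorem}

For every $m$ and $p$, this implies the three inequalities of
\cite[Theorem~2.1]{YZ09}, which are
\begin{equation}\label{eq:original}
\begin{gathered}
|C|\le(1+m)\cN(\epsilon,\cM),\qquad
\|x\|_\gamma^2\le1+(1+\sqrt m)^2\quad(x\in\cM),\\
Q_{\alpha,\beta,p}(\gamma,C)\le
\big[\alpha c_p(\cM)+(1+\sqrt m+2^{1+p}\sqrt m)\beta\big]\epsilon^{1+p}.
\end{gathered}
\end{equation}

One clause of the original statement needs correction. It asserts that
$C\subset\cM$, whereas the proof in \cite{YZ09} takes its anchors in the planes
$P_u$, as ours does. The learning theory never uses the clause, since the
target function is defined on all of $\Real^d$. The following example shows
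that no proof can supply it with the stated constants.

\begin{proposition}\label{prop:counter}
There are a smooth closed disc $\cM\subset\Real^4$, satisfying
Definition~\ref{def:manifold} with $m=2$, $p=1$ and a constant $c_1(\cM)$, a
distribution on $\cM$, and $\alpha,\beta,\epsilon>0$, for which no coding with
$C\subset\cM$ satisfies \eqref{eq:original}.
\end{proposition}

If anchors on the manifold are wanted, only the constants have to change.

\begin{proposition}\label{prop:on}
Let $\cM$ be as in Theorem~\ref{thm:coding}.
\begin{itemize}
\item[(a)] For every $\epsilon>0$ there is a coding with $C\subset\cM$,
$|C|\le(1+m)\cN(\epsilon,\cM)$, $\|x\|_\gamma^2\le m+1$ on $\cM$, and
\[
Q_{\alpha,\beta,p}(\gamma,C)\le
\big[(m+2)\alpha c_p(\cM)+3^{1+p}(m+1)\beta\big]\epsilon^{1+p}.
\]
\item[(b)] Suppose also that $\cM$ is an $m$-dimensional $C^1$ submanifold
without boundary. If the constant $c_p(\cM)$ in Definition~\ref{def:manifold}
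is taken large enough, then for every $\epsilon>0$ there is a coding with
$C\subset\cM$ that satisfies \eqref{eq:original} for all $\alpha,\beta>0$.
\end{itemize}
\end{proposition}

\section{Learning Theory}

We next record what the smaller coding norm gives for supervised learning. Let
$p\in(0,1]$, and let $\cF_{\alpha,\beta,p}$ be the class of functions on
$\Real^d$ such that, for all $x,x'$,
\[
|f(x')-f(x)|\le\alpha\|x'-x\|,\qquad
|f(x')-f(x)-\nabla f(x)^\top(x'-x)|\le\beta\|x'-x\|^{1+p}.
\]
Let the loss $\phi(\cdot,y)$ be convex and $B$-Lipschitz, with
$\rE|\phi(0,y)|<\infty$, and write $L(f)=\rE_{x,y}\phi(f(x),y)$. Given a coding,
put $f_w(x)=\sum_vw_v\gamma_v(x)$. From an i.i.d.\ sample $S_n$ and a parameter
$\lambda>0$ we compute
\begin{equation}\label{eq:est}
\hat w=\arg\min_w\Big[\frac1n\sum_{i=1}^n\phi(f_w(x_i),y_i)+\lambda\|w\|_2^2\Big].
\end{equation}
(The factor $1/n$ is missing from the displayed estimator in \cite{YZ09}, but
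is used in the proof there.) The following is Theorem~3.1 of \cite{YZ09}. We
include a proof, so that the learning rate below rests on no outside result.

\begin{theorem}[Generalization Bound]\label{thm:gen}
For every coding and every $f\in\cF_{\alpha,\beta,p}$,
\[
\rE_{S_n}L(f_{\hat w})\le L(f)+\lambda\sum_{v\in C}f(v)^2
+\frac{B^2}{2\lambda n}\rE_x\|x\|_\gamma^2+BQ_{\alpha,\beta,p}(\gamma,C).
\]
\end{theorem}

Suppose that $|f|\le R$. The coding of Theorem~\ref{thm:coding}, with
$\lambda=B/(R\sqrt{2n|C|})$, then gives
\[
\rE_{S_n}L(f_{\hat w})-L(f)\le
BR\sqrt{\frac{2(1+m)\cN(\epsilon,\cM)}{n}}
+B\big[\alpha c_p(\cM)+2^{1+p}\sqrt m\,\beta\big]\epsilon^{1+p}.
\]
The first term is smaller, by a factor exceeding $1+\sqrt m$, than the one
obtained from \eqref{eq:original}. When $\cN(\epsilon,\cM)=O(\epsilon^{-m})$,
the choice $\epsilon=n^{-1/(2+2p+m)}$ recovers the rate
$O(n^{-(1+p)/(2+2p+m)})$ of \cite{YZ09}. Consistency also follows, along the
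same lines as there.

\begin{theorem}[Consistency]\label{thm:consistency}
Use the coding of Theorem~\ref{thm:coding} in \eqref{eq:est}, with
$\epsilon\to0$, $\lambda n\to\infty$ and $\lambda|C|\to0$ as $n\to\infty$. Then
$\rE_{S_n}L(f_{\hat w})$ tends to the infimum of $L(f)$ over measurable
$f:\cM\to\Real$.
\end{theorem}

These conditions can be met by letting $\epsilon$ decrease so slowly that
$|C|/n\to0$.

\section{Relationship to Other Methods}

The closest work is the proof of Yu and Zhang \cite{YZ09}. The theorem has been
quoted in later applications, for example in \cite{Cao18}, but we know of no
other proof of it. From their argument we keep the idea of covering $\cM$ and
projecting onto the plane $P_u$ of the nearest center $u$. Within that plane
they use $u$ and the tips of an orthogonal frame as anchors. The coefficient of
$u$ must then make up the sum to one, and it can be as large as $1+\sqrt m$.
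This is why their estimates treat $u$ apart from the other anchors, and why
their coding norm grows with $m$. In our construction all anchors play the same
role. Table~\ref{tab:comparison} lists the steps that this removes.

\begin{table}[htb]
\centering\small
\begin{tabular}{|l|l|l|}\hline
step & proof in \cite{YZ09} & present proof\\ \hline\hline
anchors & center and a rescaled orthogonal frame & images under one map $T_u$\\ \hline
code & frame coordinates and a correcting weight & preimage under $T_u$\\ \hline
size of the code & $\ell_2$ bound, $\ell_1$ bound, bound on the correction & nothing to prove\\ \hline
locality term & center and frame estimated separately & one estimate\\ \hline\hline
bound on $\|x\|_\gamma^2$ & $1+(1+\sqrt m)^2$ & $1$\\ \hline
locality constant & $1+\sqrt m+2^{1+p}\sqrt m$ & $2^{1+p}\sqrt m$\\ \hline
\end{tabular}
\caption{Comparison of the Two Proofs}\label{tab:comparison}
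\end{table}

A second related subject is linear interpolation on a ball. Our anchors are the
vertices of a regular simplex inscribed in each tangent disc, and the merits of
these nodes are known. Nevskii and Ukhalov \cite{NU19} computed their Lebesgue
constant, which lies between $\sqrt m$ and $\sqrt{m+1}$, and Nevskii \cite{Ne23}
proved it minimal among nodes in the ball. Bos \cite[Lemma~2.5]{Bos23} verifies
in coordinates that their squared barycentric coordinates sum to at most one on
the ball, which is called the Fej\'er property. That property is thus not new.
Our contribution is to take it as the definition of the coding, so that it
needs no verification, and to derive the manifold coding theorem from it.

Finally, two of the auxiliary proofs use standard tools.
Proposition~\ref{prop:on}(a) uses the maximum volume argument behind Auerbach
bases and the barycentric spanners of Awerbuch and Kleinberg \cite{AK08}. The
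proof of Theorem~\ref{thm:gen} condenses the linearization and leave-one-out
argument of \cite{YZ09}. Where that paper quotes a stability lemma of Zhang
\cite{Zh03}, we give the direct strong convexity argument familiar from
Bousquet and Elisseeff \cite{BE02} and from \cite[Chapter~13]{SB14}.

\section{Conclusion}

This paper derives the manifold coding theorem from the fact that two Euclidean
balls of the same dimension are similar. The coding obtained in this way meets
the original bound on the number of anchors. It is accurate to first order, yet
its codes are no longer than those of vector quantization, whatever the
dimension. Anchors can also be placed on the manifold with the same dependence
on $\epsilon$, but in general not with the same constants.

\section{Proofs}

Throughout, we fix an $\epsilon$-cover $U$ of $\cM$ with
$|U|=\cN(\epsilon,\cM)$. The \emph{center} of $x\in\cM$ is its nearest point
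in $U$, with ties broken by a fixed order. Points outside $\cM$ play no role,
and can all be given one fixed code.

\subsection{Proof of Theorem~\ref{thm:coding}}\label{sec:main-proof}

The set of codes
\[
G=\Big\{g\in\Real^{m+1}:\ \sum_jg_j=1,\ \sum_jg_j^2\le1\Big\}
\]
is a hyperplane section of the unit ball, and so is an $m$-dimensional
Euclidean ball. It contains the standard basis vectors $e_0,\ldots,e_m$, and is
centered at their average. For $u\in U$, the disc
$D_u=\{z\in P_u:\|z-u\|\le\epsilon\}$ is also an $m$-dimensional Euclidean
ball, so there is a similarity $T_u$ from $G$ onto $D_u$. Let $C$ consist of
the points $T_u(e_j)$. There are at most $(1+m)\cN(\epsilon,\cM)$ of them.

Let $x\in\cM$ have center $u$, and let $z$ be its orthogonal projection onto
$P_u$. Then $z\in D_u$, since $\|z-u\|\le\|x-u\|\le\epsilon$. Encode $x$ by
$g=T_u^{-1}(z)$: the anchor $v_j=T_u(e_j)$ gets the coefficient $g_j$, and all
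other anchors get zero. Since $g\in G$, the coefficients sum to one and
$\|x\|_\gamma\le1$. Since $T_u$ is affine, $\gamma(x)=T_u(g)=z$, and therefore
$\|x-\gamma(x)\|=\mathrm{dist}(x,P_u)\le c_p(\cM)\epsilon^{1+p}$.

It remains to bound the locality term, which is zero if $m=0$. For $m\ge1$,
because the $v_j$ average to $u$,
\[
\sum_j\|v_j-z\|^2=\sum_j\|v_j-u\|^2+(m+1)\|u-z\|^2
\le2(m+1)\epsilon^2\le4m\epsilon^2 .
\]
As $D_u$ has diameter $2\epsilon$, the Cauchy--Schwarz inequality gives
\[
\sum_j|g_j|\,\|v_j-z\|^{1+p}\le(2\epsilon)^p\sum_j|g_j|\,\|v_j-z\|
\le2^{1+p}\sqrt m\,\epsilon^{1+p}.
\]
This proves the theorem.

\subsection{Proof of Proposition~\ref{prop:counter}}

In $\Complex^2=\Real^4$ with the Euclidean norm, let
\[
\cM_\delta=\{(\zeta,\delta\zeta^2):|\zeta|\le1\},\qquad\delta>0 .
\]
The point $(\zeta,\delta\zeta^2)$ is within $\delta|\zeta-a|^2$ of the plane
$\{(\xi,\delta(2a\xi-a^2)):\xi\in\Complex\}$ through $(a,\delta a^2)$. Thus
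Definition~\ref{def:manifold} holds with $m=2$, $p=1$ and
$c_1(\cM_\delta)=\delta$. Take $\epsilon^2=1+\delta^2$, so that the origin
alone is an $\epsilon$-cover. Take $\alpha=1$, $\beta=\delta^2$, and $\zeta$
uniform on the unit circle. We claim that every small enough $\delta$ gives the
required example.

Otherwise, along a sequence $\delta\to0$, the bounds \eqref{eq:original} hold
for three anchors $(\zeta_j,\delta\zeta_j^2)$ and coefficients $g_j(\zeta)$,
all depending on $\delta$. (If there are fewer anchors, add some with
coefficient zero.) Then $|g_j|\le3$ and
$\rE\|x-\gamma(x)\|\le\delta+O(\delta^2)$. Pass to a subsequence on which
$\zeta_j\to a_j$. Since the $g_j$ are bounded, the two complex coordinates of
$x-\gamma(x)$ give
\[
\rE\Big|\zeta-\sum_jg_ja_j\Big|\to0,\qquad
\limsup\rE\Big|\zeta^2-\sum_jg_ja_j^2\Big|\le1 .
\]
By the first relation the $a_j$ are not collinear, because the circle has
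positive mean distance from any line. Hence there is a real-affine map
$h(\zeta)=r+s\zeta+t\bar\zeta$, with $r,s,t\in\Complex$, such that
$h(a_j)=a_j^2$. Now $\sum_jg_ja_j^2=h(\sum_jg_ja_j)$ tends to $h(\zeta)$ in
mean, so the second relation gives $\rE|\zeta^2-h(\zeta)|\le1$. On the unit
circle, the function
\[
W=\bar\zeta^{\,2}\big(\zeta^2-h(\zeta)\big)
=1-s\bar\zeta-r\bar\zeta^{\,2}-t\bar\zeta^{\,3}
\]
therefore satisfies $\rE|W|\le1=\rE W$, which forces $W$ to be real. A real
trigonometric polynomial without positive frequencies is constant. So $h=0$,
and all the $a_j$ are zero. This is a contradiction, as they are not collinear.

\subsection{Proof of Proposition~\ref{prop:on}}

Write $c=c_p(\cM)$. For large $\epsilon$ we shall use vector quantization,
which takes $C=U$ and gives coefficient one to the center of $x$. It has
$\|x\|_\gamma=1$ and $Q_{\alpha,\beta,p}\le\alpha\epsilon$.

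(a) Vector quantization suffices if $(m+2)c\epsilon^p\ge1$, so assume the
contrary. For $u\in U$, let $\pi$ be the projection onto $P_u$, let
$K=\{x\in\cM:\|x-u\|\le\epsilon\}$, and let $k\le m$ be the dimension of the
affine hull of $\pi(K)$. By compactness, choose anchors $v_0,\ldots,v_k\in K$
whose projections span a simplex of largest $k$-dimensional volume. Encode a
point $x$ with center $u$ by the barycentric coordinates $g_j$ of $\pi(x)$ in
this simplex. Replacing $v_j$ by $x$ multiplies the volume by $|g_j|$, so
$|g_j|\le1$ and $\|x\|_\gamma^2\le m+1$. Moreover,
\[
\|x-\gamma(x)\|=\Big\|x-\pi(x)-\sum_jg_j\big(v_j-\pi(v_j)\big)\Big\|
\le(m+2)c\epsilon^{1+p}\le\epsilon .
\]
Thus $\|v_j-\gamma(x)\|\le3\epsilon$, and the locality term is at most
$(m+1)(3\epsilon)^{1+p}$.

(b) Here $P_u$ must be the tangent plane at $u$. A compact $C^1$ submanifold
without boundary is, near each $u$, the graph of a $1$-Lipschitz function over
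a tangent disc whose radius $\epsilon_0>0$ does not depend on $u$. So for
$\epsilon\le\epsilon_0$, each anchor $T_u(e_j)$ of
Section~\ref{sec:main-proof} is the projection of a point of $\cM$ within
$2\epsilon$ of $u$. Replace the anchor by that point and keep the coefficients.
The anchors move by at most $c(2\epsilon)^{1+p}$, and $\gamma(x)$ moves by at
most $\sqrt{m+1}$ times this amount. Hence
\[
\|x-\gamma(x)\|\le c'\epsilon^{1+p},\qquad c'=(1+2^{1+p}\sqrt{m+1})\,c,
\]
and the locality term changes by $O(\epsilon^{1+2p})$, uniformly in $x$.
Decrease $\epsilon_0$ so that this change is at most $\epsilon^{1+p}$. For
$\epsilon>\epsilon_0$, use vector quantization. In both cases
\eqref{eq:original} holds with the constant $\max(c',\epsilon_0^{-p})$ in place
of $c$.

\subsection{Proof of Theorem~\ref{thm:gen}}

We may assume that the right hand side is finite. Let $w^*_v=f(v)$ and
$z=\gamma(x)$. Since $\sum_v\gamma_v(x)(v-z)=0$,
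\[
f_{w^*}(x)-f(x)=f(z)-f(x)
+\sum_v\gamma_v(x)\big[f(v)-f(z)-\nabla f(z)^\top(v-z)\big].
\]
The smoothness of $f$ and the Lipschitz property of $\phi$ now give
$L(f_{w^*})\le L(f)+BQ_{\alpha,\beta,p}(\gamma,C)$.

Draw one more example, put $\ell_i(w)=\phi(f_w(x_i),y_i)$, and let $\tilde w$
minimize
\[
F(w)=\sum_{i=1}^{n+1}\ell_i(w)+\lambda n\|w\|_2^2 .
\]
The estimator $\hat w$ minimizes $F-\ell_{n+1}$. By strong convexity, each of
these two objectives exceeds its minimum by at least $\lambda n\rho^2$ at
distance $\rho$ from its minimizer. Take $\rho=\|\hat w-\tilde w\|_2$ and add
the two inequalities:
\[
2\lambda n\rho^2\le\ell_{n+1}(\hat w)-\ell_{n+1}(\tilde w)
\le B\|x_{n+1}\|_\gamma\,\rho .
\]
Thus $\rho\le B\|x_{n+1}\|_\gamma/(2\lambda n)$, and the middle term is at most
$B^2\|x_{n+1}\|_\gamma^2/(2\lambda n)$. Finally,
$\rE\,\ell_{n+1}(\hat w)=\rE_{S_n}L(f_{\hat w})$, while by symmetry of the
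$n+1$ examples,
\[
\rE\,\ell_{n+1}(\tilde w)\le\frac{\rE F(\tilde w)}{n+1}
\le\frac{\rE F(w^*)}{n+1}\le L(f_{w^*})+\lambda\sum_vf(v)^2 .
\]
Together these estimates give the theorem.

\subsection{Proof of Theorem~\ref{thm:consistency}}

A smooth function $f$ with compact support is bounded and belongs to some
$\cF_{\alpha,\beta,p}$. Theorems~\ref{thm:coding} and~\ref{thm:gen} therefore
give $\limsup\rE_{S_n}L(f_{\hat w})\le L(f)$. Such functions are dense in $L^1$
of the data distribution and $\phi$ is Lipschitz, so the inequality extends to
bounded measurable $f$. For any measurable $f$ with $L(f)<\infty$, let $f_R$ be
its truncation to $[-R,R]$. Convexity gives
$\phi(f_R(x),y)\le\max\{\phi(0,y),\phi(f(x),y)\}$, so
$\limsup_{R\to\infty}L(f_R)\le L(f)$ by Fatou's lemma. The inequality thus
holds for this $f$ as well. The matching lower bound holds because $f_{\hat w}$
is itself measurable.

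\end{document}
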